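# The Limiting Constants of Single Occurrence Markov Logic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markov Logic Network (MLN) defines a distribution for every domain size $n$, and its marginals can lose all dependence on the weights as $n$ grows. Mittal, Bhardwaj, Gogate and Singla found clauses whose marginals tend to constants such as $2/3$ and $3/4$. We ask which constants occur and what selects them. First, we treat all MLNs with the Single Occurrence property, with any number of formulas and variables and any arities. Each is within total variation distance $\exp(-n^{\Omega(1)})$ of the restriction of one distribution on an infinite domain, and its log-partition function is a polynomial in $n$ up to the same error. For a single formula, every predicate with more than one connection has a rational limit independent of the weight. Second, for clauses we compute the limit by a random walk on iterated intersections of the atoms' variable sets. The constants that occur are exactly $1$ and the rationals in $[1/2,3/4]$. The proof also counts the models of every self-join-free clause up to a factor $1+o(1)$. It further shows that, for these clauses, the scaling used in Domain-size Aware MLNs is forced up to a polylogarithmic factor.

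## 1 Introduction

Statistical relational models combine logical rules with uncertainty. In Markov Logic [3], a finite set of weighted formulas serves as a model for domains of every size, so it matters what the model says when the domain is large.

Consider a university with $n$ teachers, $n$ courses and $n$ students, modeled by the rule
$$w:\ Teaches(x,y)\wedge Takes(z,y)\Rightarrow Knows(z,x).$$
We will see that $P(Knows(1,1))\to2/3$ for every $w>0$. A typical world has one of three forms, each with limiting probability $1/3$:

- every course has no teacher or no student;
- every student takes nothing or knows all teachers;
- every teacher teaches nothing or is known to all students.

Thus the network picks one variable, and each value of that variable picks a literal with which to satisfy the rule.

Mittal et al. [11] found weight-independent constants for a few clauses with at most one binary atom, by computing their partition functions. They noticed that their examples have the Single Occurrence (SO) property and left open whether this is significant. We ask about the constants themselves. Does every SO clause have them, how are they read off from the clause, and which numbers can they be?

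We make two contributions. The first is a limit theorem for all SO MLNs (Proposition 2), which implies that a single SO formula forgets its weight on every predicate that omits a variable (Proposition 3). The second is an explicit formula for clauses (Proposition 4). It reveals a gap: no literal has a constant strictly between $3/4$ and $1$ (Corollary 1).

After related work and background, we prove the limit theorem in Section 4 and treat clauses in Section 5. Section 6 covers scaled weights and unequal domains.

## 2 Related Work

Poole et al. [13] studied limits of marginals for simple MLNs. Mittal et al. [11] corrected and extended that analysis, and introduced Domain-size Aware MLNs (DA-MLNs). Weitkämper [19] gave examples in which weights are lost even after this rescaling. These results concern particular formulas or small families.

Koponen [9] describes the asymptotics of quantifier-free MLNs over one unary predicate. Tousinejad and Koponen treat Boolean combinations of $P(x)$, $P(y)$ and $R(x,y)$ [17], and soft clique constraints [18]. Jaeger and Schulte [7] give a restrictive condition under which marginals do not depend on the domain size at all. We know of no earlier convergence theorem covering all SO MLNs. The SO property itself comes from lifted MAP inference [12, 15].

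Beame et al. [2] count the models of $\gamma$-acyclic self-join-free clauses in polynomial time, and leave cycles such as our university rule open. We give an asymptotically exact count for every self-join-free clause. This involves partitions of $[n]^k$ into subcubes, which Tarannikov [16] counts in the opposite regime of fixed side and growing dimension.

Our proof adapts several known ideas. Finding an approximate structure and then excluding defects goes back to Erdős, Kleitman and Rothschild [5]. Our optimal boxes generalize the dominant phases of bipartite graph homomorphisms [4]. Lemma 2 is a random cone argument of the kind used for coboundary expansion [10]. Lemma 4 is a container argument in the spirit of [1, 8, 14]. We prove these lemmas directly, and the only non-elementary result we quote is Finner's inequality [6].

## 3 Background

Formulas are quantifier-free and contain no constants, functions or equality. No atom repeats a variable, and there is no evidence. Until Section 6, every variable ranges over $[n]=\{1,\dots,n\}$. An MLN $\{(F_i,w_i)\}$ gives a world $\omega$ the probability
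$$P_n(\omega)=\frac1{Z_n}\exp\Big(\sum_i w_i\,n_i(\omega)\Big),$$
where $n_i(\omega)$ counts the true groundings of $F_i$.

In a formula with $k$ variables, an atom of arity $j$ has $n^{k-j}$ *connections*. A DA-MLN divides the weight of a formula by its *scaling-down factor* $s$, the largest number of connections of any of its atoms [11].

**Definition 1. (Single Occurrence [12])** Link two variables if they occupy the same argument position of some predicate, and take the resulting equivalence classes. An MLN is SO if no formula contains two distinct variables of one class. Equivalently, the variables can be renamed $x_1,\dots,x_k$ so that each predicate always appears with the same arguments.

A non-tautological clause is therefore SO exactly when its distinct literals use distinct predicates, that is, when it is self-join-free.

A quantity is *negligible* if it is $O(\exp(-n^\epsilon))$ for some $\epsilon>0$. We write $\simeq$ between numbers whose ratio differs negligibly from $1$, and between distributions at negligible total variation distance. Implied constants depend only on the model, and $n$ is always large.

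## 4 Characterizing Single Occurrence MLNs

### 4.1 Intuition

Atoms of the highest arity are the most numerous, so a typical world should leave them as much freedom as possible. A template that does so is rigid, in that each of its highest-arity entries is determined by the other entries in any one grounding. Such templates can be described by data of lower arity, which suggests an induction on arity.

The difficulty is that imperfect templates could compensate for their defects by being more numerous. We therefore carry a bound on the total weight of defective worlds through the induction.

### 4.2 Definitions

Fix $k\ge1$. A *point* is an element of $[n]^k$. For $S\subseteq[k]$ and $a\in[n]^S$, the *cell* $(S,a)$ is the set of points $x$ with $x_S=a$. We call $S$ its *direction*.

**Definition 2. (System)** A system of rank $r\le k$ consists of the following data, independent of $n$:

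- a finite alphabet $\Sigma_S$ for each $S\subseteq[k]$ with $|S|\le r$;
- a function $\lambda_S:\prod_{T\subseteq S}\Sigma_T\to(0,\infty)$ for each such $S$;
- a nonempty set $G\subseteq\prod_{|S|\le r}\Sigma_S$ of *allowed patterns*.

A *world* $\omega$ puts a letter of $\Sigma_S$ on each cell $(S,a)$ with $|S|\le r$. Its weight is
$$W(\omega)=\prod_{(S,a)}\lambda_S\big((\omega(T,a_T))_{T\subseteq S}\big).$$
The system is *unweighted* if every $\lambda_S$ is identically $1$.

Directions of size $r$, and their cells, are called *top*. Smaller ones are called *lower*. Let $m=\binom kr$ be the number of top directions. The *mass* of a set of points is its size divided by $n^{k-r}$, so a top cell has mass $1$.

A point is *violated* if the letters on the cells through it form a pattern outside $G$. Let $V(\omega)$ be the mass of the violated points, and call $\omega$ *valid* if $V(\omega)=0$. Put
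$$Z_n=\sum_{\omega\text{ valid}}W(\omega),\qquad E_n(\beta)=\sum_{\omega\text{ invalid}}W(\omega)e^{-\beta V(\omega)}.$$
Repeating one allowed pattern everywhere gives a valid world, so $Z_n>0$. Let $\mu_n=W/Z_n$ on valid worlds.

**Definition 3. (Box)** Let $r\ge1$. A box consists of a tuple $\sigma$ of letters for the lower directions and a nonempty set $A_e\subseteq\Sigma_e$ for each top direction $e$. Its *volume* is $\prod_e\sum_{\alpha\in A_e}\lambda_e(\sigma,\alpha)$. It is *safe* if $\{\sigma\}\times\prod_eA_e\subseteq G$. Let $b$ be the largest volume of a safe box. Safe boxes of volume $b$ are *optimal*.

For a box, let $\Phi_e$ be the set of letters $\alpha$ such that replacing $A_e$ by $\{\alpha\}$ gives a safe box. This set does not depend on $A_e$. Since weights are positive,
$$\text{safe}\iff A_e\subseteq\Phi_e,\qquad\text{optimal}\implies A_e=\Phi_e.\tag{1}$$
Draw the top letters of a box independently, in proportion to $\lambda_e$. Let $p>0$ be the least probability that any pattern has in any box containing it.

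**Definition 4. (Frame)** A frame $A$ puts a letter on each lower cell and a nonempty set $A(t)$ of letters on each top cell $t$. It thus gives a box $A[x]$ at each point $x$. We identify $A$ with the set of worlds that have its lower letters and satisfy $\omega(t)\in A(t)$ on top cells. Let $U(A)$ be the mass of the points whose boxes are unsafe, and $N(A)$ the mass of those whose boxes are not optimal. The frame is *perfect* if $N(A)=0$.

Let $W(A)$ be the total weight of the worlds in $A$, and let $W_0(A)$ be the product of the factors $\lambda_S$ over lower cells. Each top cell has $n^{k-r}$ points, so $W(A)=W_0(A)\prod_x\operatorname{vol}(A[x])^{n^{r-k}}$. There are finitely many boxes, so for some constants $c_1,c_2>0$,
$$W(A)\le W_0(A)\,b^{n^r}\exp\big(-c_1N(A)+c_2U(A)\big).\tag{2}$$
A perfect frame has $W(A)=W_0(A)b^{n^r}$ and contains only valid worlds. Let $Z_n^*$ be the sum of $W(A)$ over all perfect frames.

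**Proposition 1.** *Every system of rank $r$ has the following properties.*

*(a) There is a constant $C$ such that $E_n(L^C)\le e^{-L}Z_n$ for all large $n$ and all integers $L$ with $\log^2n\le L\le n^{1/C}$. In particular, $E_n(\sqrt n)/Z_n$ is negligible.*

*(b) $Z_n\simeq\prod_{j=0}^rb_j^{(n-r+j)^j}$ for some constants $b_j>0$.*

*(c) There is a distribution $\mu_\infty$ on worlds over $\mathbb N^k$ whose restriction to $[n]^k$ is $\simeq\mu_n$. In an unweighted system, these restrictions have rational probabilities.*

*(d) If $r\ge1$, then $b_r=b$ and $Z_n\simeq Z_n^*$. Moreover $\mu_n\simeq\nu_n$, where $\nu_n$ draws a perfect frame and then a world in it, both in proportion to $W$.*

We prove this in Section 4.5. Until then, $r\ge1$.

### 4.3 Lowering the Rank

Fix a base point $o\in[n]^k$. A point $y$ is *inner* if $y_i\ne o_i$ for all $i$. Its *corners* are the points $y^S$, for $S\subseteq[k]$, that agree with $y$ on $S$ and with $o$ elsewhere. A top cell is *inner* if it contains an inner point. The other top cells and all lower cells are *free*.

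Let $N_o(A)$ be $n^r$ times the fraction of inner points that have a corner whose box is not optimal. If $y$ is a uniform inner point and $S$ contains each index independently with probability $1-1/n$, then $y^S$ is uniform in $[n]^k$. Hence
$$N(A)\le N_o(A),\tag{3}$$
and $N_o(A)=0$ exactly when $A$ is perfect.

Call $A$ *$o$-determined* if each inner cell $(e,y_e)$ carries the set $\Phi_e(A[y^e])$, or $\Sigma_e$ when that set is empty. Every other cell through $y^e$ is free. So the entries on the free cells can be chosen arbitrarily, and they determine the rest. By (1), perfect frames are $o$-determined.

**Lemma 1. (Reduction)** *There is a system of rank $r-1$, whose quantities we mark with primes, such that for all $n$ and $o$ the $o$-determined frames $A$ correspond bijectively to its worlds $\eta$ over $[n-1]^k$. Under this bijection $W'(\eta)=W_0(A)$ and $nV'(\eta)\le N_o(A)$, and $\eta$ is valid exactly when $A$ is perfect. In particular, $Z_n^*=b^{n^r}Z'_{n-1}$.*

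**Proof:** Identify the inner points with $[n-1]^k$. A free cell $(S,a)$ has the support $T=\{i\in S:a_i\ne o_i\}$, and $|T|\le r-1$. For given $T$ and $a_T$ there is one such free cell for each $S\supseteq T$ with $|S|\le r$. Bundle their entries into one letter $\eta(T,a_T)$.

Let $\lambda'_T$ be the product of the factors $\lambda_S$ of the lower cells in this bundle. These factors only read cells with support inside $T$, as Definition 2 requires, and $W'(\eta)=W_0(A)$.

The pattern of $\eta$ at $y$ gives the entries of all free cells through the corners of $y$. It therefore gives the entries of the inner cells $(e,y_e)$, and so all the boxes $A[y^S]$. Allow the pattern if all these boxes are optimal. A constant perfect frame shows that some pattern is allowed. Finally, $V'(\eta)=(n-1)^{r-1}N_o(A)/n^r$. ∎

A *mismatch* between a world $\omega$ and a frame $A$ is a top cell $t$ with $\omega(t)\notin A(t)$. The *defect* of $\omega$ is
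$$D(\omega)=\min_{o,A}\big(\lceil N_o(A)\rceil+\text{number of mismatches}\big),$$
where $A$ ranges over the $o$-determined frames with the lower letters of $\omega$. Thus $D(\omega)=0$ exactly when $\omega$ lies in a perfect frame.

**Lemma 2. (Repair)** *If $\omega$ lies in a frame $B$, then $D(\omega)\le1+(m+1)2^kN(B)$.*

**Proof:** Choose $(o,y)$ uniformly among the pairs of points that differ in every coordinate. Each corner is then uniform, so some $o$ has $N_o(B)\le2^kN(B)$. Let $A$ be the $o$-determined frame that agrees with $B$ on the free cells.

If all corners of $y$ are optimal in $B$, then by (1) the two frames agree on every cell $(e,y_e)$, and hence at all corners of $y$. Therefore $N_o(A)\le N_o(B)$, and the frames differ in at most $mN_o(B)$ cells. Every mismatch of $\omega$ with $A$ is one of these cells. ∎

### 4.4 Counting Worlds near a Frame

To *pin* a top cell $t$ to a world $\omega$ is to replace its set by $\{\omega(t)\}$.

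**Lemma 3. (Exposure)** *Let $A$ be a frame and $j\ge1$ an integer. Apart from worlds of total weight at most $e^{-pj/2}W(A)$, every $\omega\in A$ has this property: pinning at most $mj$ suitable cells to $\omega$ gives a frame $B$ with $U(B)\le2V(\omega)/p$.*

**Proof:** Draw $\omega\in A$ in proportion to $W$, and run up to $j$ rounds. In each round, stop if the current frame has no unsafe point. Otherwise choose an unsafe point uniformly and pin its $m$ top cells to $\omega$. Let $\mathcal E$ be the event that all $j$ rounds take place and no chosen point is violated in $\omega$.

Given the history, $\omega$ is distributed in proportion to $W$ in the current frame. An unsafe box contains a forbidden pattern, so $P(\mathcal E)\le(1-p)^j$.

Now fix a world $\omega$ without the stated property. In every round the unsafe mass exceeds $2V(\omega)/p$. So the round takes place, and it chooses a violated point with probability at most $p/2$. Thus $P(\mathcal E\mid\omega)\ge(1-p/2)^j$. Such worlds have total probability at most $(1-p)^j/(1-p/2)^j\le e^{-pj/2}$. ∎

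Listing $h$ modified cells takes about $h\log n$ bits. The next lemma shows that, after a slight enlargement, a nearly safe modification has a much shorter description.

**Lemma 4. (Compression)** *Let $A$ be a frame, and let $h,J$ be positive integers with $N(A)\le h$ and $J^{m+1}\le\min(h,n)$. There is a family of $n^{O(h/J)}$ frames, each with the lower letters of $A$ and with $U=O(h/J)$, such that the following holds. If $B$ is obtained from $A$ by changing at most $h$ top cells and $U(B)\le h/J^{m+1}$, then $B$ is contained in a member of the family.*

**Proof:** We enlarge $B$ in $m$ steps, one for each top direction. Let $e$ be the direction of step $i$, and put $q=J^{m+1-i}$. We maintain that, before this step, $B$ differs from $A$ in $O(h)$ cells and $U(B)=O(h/(qJ))$.

Write points as $(a,z)$ with $a\in[n]^e$ and $z\in[n]^{[k]\setminus e}$. Draw $z_1,\dots,z_q$ independently and uniformly, and put
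$$I(a)=\bigcap_{l=1}^q\Phi_e(B[a,z_l]).$$
The step replaces each $B(e,a)$ by $B(e,a)\cup I(a)$. In the estimates below, $B$ is the frame before the step.

Let $\theta_a$ be the fraction of points of the cell $(e,a)$ at which the box of $B$ is not optimal. Then $\sum_a\theta_a=N(B)=O(h)$. For a letter $\alpha\notin B(e,a)$, let $\phi$ be the fraction of $z$ with $\alpha\in\Phi_e(B[a,z])$. By (1), $\phi\le\theta_a$. We bound the expectations of four quantities.

1. *The number of cells changed.* The letter $\alpha$ is added with probability $\phi^q\le\theta_a$. The expectation is $O(h)$.

2. *The mass that becomes unsafe.* Adding $\alpha$ can make only the fraction $1-\phi$ of the cell unsafe. Since $\phi^q(1-\phi)\le\phi/q\le\theta_a/q$, the expectation is $O(h/q)$.

3. *The number of cells with $B(e,a)\not\subseteq I(a)$.* By (1), some point $(a,z_l)$ is then unsafe. The expectation is at most $qU(B)=O(h/J)$.

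4. *The number of top cells of other directions on which $B$ and $A$ differ and which contain some point $(a,z_l)$.* Such a cell fixes a coordinate outside $e$, so it qualifies with probability at most $q/n$. The expectation is $O(qh/n)=O(h/J)$.

By Markov's inequality, some choice of the $z_l$ makes each quantity at most five times its expectation. Fix that choice. Bounds 1 and 2 maintain the invariant, and give $U=O(h/J)$ after the last step.

Record the $z_l$, the cells counted in 4 with their sets, and the cells counted in 3 with their new sets. Since $q\le h/J$, the record has $O(h/J)$ items, each with $n^{O(1)}$ possible values.

The map $\Phi_e$ does not read direction $e$. Hence $A$ and the record determine every $I(a)$, and so every new set in direction $e$. Later steps leave these sets alone. The final frame is therefore determined by $A$ and the $m$ records. ∎

**Lemma 5. (Separation)** *In a perfect frame $A$, the worlds that also lie in another perfect frame have weight at most $O(n^r)(1-p)^nW(A)$.*

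**Proof:** Suppose $\omega$ lies in distinct perfect frames $A$ and $B$. They have the same lower letters and hence the same weight, so $B\not\subseteq A$. Thus there are a top cell $t=(e,a)$ and a letter $\alpha\notin A(t)$ such that $\omega$ stays valid when its letter on $t$ is changed to $\alpha$.

Fix $t$ and $\alpha$, and draw $\omega\in A$ in proportion to $W$. By (1), the change violates any given point of $t$ with probability at least $p$. If $r=k$, it does so with certainty. If $r<k$, the $n$ points $(a,(l,\dots,l))$, for $l\in[n]$, share no top cell other than $t$, so these $n$ events are independent. A union bound over $t$ and $\alpha$ finishes the proof. ∎

### 4.5 Proof of Proposition 1

We use induction on $r$. For $r=0$ a world is a single letter, $Z_n$ and $\mu_n$ do not depend on $n$, and $E_n(\beta)=O(e^{-\beta})$. All the claims follow.

Let $r\ge1$. By induction, the system of Lemma 1 satisfies
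$$E'_{n-1}(\sqrt n)\le e^{-n^\epsilon}Z'_{n-1}\tag{4}$$
for some $\epsilon\in(0,1]$. Take $C=(2m+4)/\epsilon$, let $L$ be as in (a), and put $\beta=L^C$ and $D_0=L^{2m+2}$. Then $D_0L^2\le\min(\beta,n^\epsilon)$. Call $W(\omega)e^{-\beta V(\omega)}$ the *contribution* of $\omega$. We claim that
$$\sum_{\omega:\,D(\omega)>0}W(\omega)e^{-\beta V(\omega)}\le e^{-2L}Z_n^*.\tag{5}$$

**A preliminary estimate.** Fix an integer $D\ge1$ and a frame $A$ with $N(A)\le D$, and write $\overline W=W_0(A)b^{n^r}$. Consider the worlds that have the lower letters of $A$ and at most $D$ mismatches with it.

Pinning the mismatches places each such world in one of $n^{O(D)}$ frames, all with $U\le N\le2D$. By (2), these frames have total weight at most $n^{O(D)}\overline W$. Apply Lemma 3 to each of them with $j=DL$. Discard the exceptional worlds, and also the worlds with $\beta V(\omega)>DL$. Since $L\ge\log^2n$, the discarded worlds contribute at most
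$$n^{O(D)}\big(e^{-pDL/2}+e^{-DL}\big)\overline W\le e^{-D}\overline W.$$
Each remaining world lies in a frame $B$ such that
$$B\text{ differs from }A\text{ in at most }(m+1)DL\text{ top cells},\qquad U(B)\le\frac{2DL}{p\beta}.\tag{6}$$

Now assign to each world a pair $(o,A)$ attaining its defect. By (3), the estimate applies to this $A$ with any $D\ge D(\omega)$.

**Case 1: $D(\omega)\ge D_0$.** Fix $(o,A)$ and the value $D=D(\omega)$. By (6), Lemma 4 applies with $h=(m+1)DL$ and $J=L^2$. It covers the remaining worlds by $n^{O(D/L)}=e^{o(D)}$ frames, each with $U=o(D)$.

If one of these frames contains a world of defect $D$, Lemma 2 shows that it has $N\ge(D-1)/((m+1)2^k)$. By (2), the worlds under consideration, including the discarded ones, contribute at most $e^{-2\gamma D}\overline W$ for a constant $\gamma>0$.

Sum over $D\ge\max(D_0,N_o(A))$, and then over $A$ and $o$. By Lemma 1 and (4), the total is at most
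$$O(e^{-\gamma D_0})\,b^{n^r}\sum_o\sum_AW_0(A)e^{-\gamma N_o(A)}\le O(n^ke^{-\gamma D_0})\,b^{n^r}\big(Z'_{n-1}+E'_{n-1}(\gamma n)\big)\le e^{-3L}Z_n^*.$$

**Case 2: $0<D(\omega)<D_0$ and $A$ is not perfect.** The worlds assigned to $(o,A)$ have total weight at most $n^{O(D_0)}\overline W$. Also $1\le e^{D_0-N_o(A)}$, and $A$ corresponds to an invalid world of the reduced system. By Lemma 1 and (4), this case contributes at most
$$n^{O(D_0)}b^{n^r}E'_{n-1}(n)\le n^{O(D_0)}e^{-n^\epsilon}Z_n^*\le e^{-3L}Z_n^*.$$

**Case 3: $0<D(\omega)<D_0$ and $A$ is perfect.** Here $\omega$ has a mismatch $t$, of direction $e$ say. Use the preliminary estimate with $D=D_0$. If $\omega$ is not discarded, then (6) gives a frame $B\ni\omega$ that has $U(B)<1/2$ and differs from $A$ in at most $n/2$ cells.

Every other top cell covers at most a fraction $1/n$ of $t$. So at half or more of the points $x\in t$, we have $\Phi_e(B[x])=\Phi_e(A[x])=A(t)$. This set omits $\omega(t)$, so these points are unsafe in $B$, contradicting $U(B)<1/2$. Hence all worlds of this case are discarded. Summed over perfect frames, they contribute at most $e^{-D_0}Z_n^*$.

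The three cases prove (5).

**Conclusion.** By Lemma 5, the worlds lying in exactly one perfect frame have total weight $\simeq Z_n^*$. In particular $Z_n\ge Z_n^*/2$. Invalid worlds have positive defect, so (5) gives (a).

Taking $L=\lfloor n^{1/C}\rfloor$ in (5) shows that the valid worlds outside all perfect frames have negligible weight relative to $Z_n^*$. Hence $Z_n\simeq Z_n^*=b^{n^r}Z'_{n-1}$, which gives (b). On worlds lying in exactly one perfect frame we have $\nu_n=W/Z_n^*$, and (d) follows.

For (c), take $o=(1,\dots,1)$. Draw a world over $\{2,3,\dots\}^k$ from $\mu'_\infty$ and decode it into an $o$-determined frame over $\mathbb N^k$. Then draw the top letters independently from their sets, in proportion to $\lambda_e$. Let $\mu_\infty$ be the resulting distribution. Both operations commute with restriction to $[n]^k$, so by induction the restriction of $\mu_\infty$ is $\simeq\nu_n\simeq\mu_n$.

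If the system is unweighted, so is the reduced system, and all the draws are uniform. Rationality follows by induction. ∎

### 4.6 Properties of SO MLNs

**Proposition 2.** *For every SO MLN there are a polynomial $f$ and a distribution $P_\infty$ on worlds with domain $\mathbb N$ such that $Z_n\simeq e^{f(n)}$ and the restriction of $P_\infty$ to the domain $[n]$ is $\simeq P_n$.*

**Proof:** Name the variables $x_1,\dots,x_k$ as in Definition 1. Let $\Sigma_S$ consist of the truth assignments to the predicates whose variable set is $S$. Let $\lambda_S=\exp(\sum_iw_iF_i)$, where the sum is over the formulas with variable set $S$. Allow every pattern. This system of rank $k$ has $\mu_n=P_n$, so Proposition 1 applies. ∎

The approximation holds for the entire world, so an SO MLN is negligibly far from a projective family. This can fail without the SO property. Tousinejad and Koponen [17, Theorem 3.4] give MLNs in which a unary predicate has $\Theta(\log n)$ true groundings with probability tending to $1$. Its marginals tend to $0$, so it would have to be almost surely empty under $P_\infty$.

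**Proposition 3.** *Let the MLN consist of one SO formula $F$ with weight $w>0$. Restrict $P_\infty$ to the predicates that omit some variable of $F$. This restriction does not depend on $w$, and it gives a rational probability to every event involving finitely many ground atoms.*

**Proof:** Let $F$ have $k$ variables, and let $u$ of its predicates contain all of them. For a truth assignment $\sigma$ to the other predicates, let $a(\sigma)$ count the assignments to these $u$ predicates that make $F$ true. Each of their ground atoms occurs in just one grounding. Summing them out therefore leaves the factor $2^u+(e^w-1)a(\sigma)$ at each point.

Consider the unweighted system of rank $k-1$ that allows the patterns maximizing $a$. It does not depend on $w$. Divide each factor by its maximum. A valid world then has weight $1$, and an invalid one has weight at most $e^{-cnV}$ for some $c=c(w)>0$. Now apply Proposition 1(a) and (c). ∎

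## 5 The Constants of a Clause

### 5.1 Earlier Work

Mittal et al. [11] obtain the limit $1$ for $Q$ in $Q\vee R(y)$, the limit $2^j/(2^{j+1}-1)$ for $Q$ in $Q\vee R(y)\vee P_1\vee\dots\vee P_j$, and the limit $3/4$ for $Q(x)\vee R(y)$. Here we write a predicate over a one-element domain as a proposition. We now derive these values from a rule for all SO clauses.

### 5.2 Definitions

Let $F$ be a self-join-free clause with $k$ variables. By renaming, we take all its literals to be positive. Let $\rho$ be the least arity of an atom, so that the DA-MLN scaling-down factor is $s=n^{k-\rho}$. We assume $\rho<k$. Otherwise the groundings are independent and the domain size plays no role.

**Definition 5. (Kernels)** Let $H$ be a family of at least two sets of equal size. Let $r'$ be the largest size of an intersection of two members, and let $d$ be the largest number of members that contain a common set of size $r'$. The *kernel family* $H'$ consists of the sets of size $r'$ that are contained in $d$ members of $H$.

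**Definition 6. (Kernel walk)** Let $g$ be the largest number of atoms of arity $\rho$ that have the same variable set. Let $H_0$ be the family of variable sets of size $\rho$ that carry $g$ atoms. Put $H_j=H_{j-1}'$, with parameters $r_j$ and $d_j$, until some $H_\ell$ has only one member.

The kernel walk starts at that member. From $K\in H_j$ it moves to one of the $d_j$ members of $H_{j-1}$ containing $K$, chosen uniformly. Let $\pi(e)$ be the probability that it ends at $e\in H_0$. For $e\notin H_0$, put $\pi(e)=0$.

### 5.3 Properties

An *$H$-tiling* is a partition of $[n]^k$ into cells, called tiles, whose directions lie in $H$. Let $T_n(H)$ be the number of $H$-tilings. To *refine* an $H'$-tiling, choose for each tile $(K,a)$ a member $e\supseteq K$ of $H$, and cut that tile into cells of direction $e$.

**Lemma 6. (Tilings)** *With the notation of Definition 5, $T_n(H)\simeq d^{\,n^{r'}}T_n(H')$. A uniform $H$-tiling is $\simeq$ a uniform refinement of a uniform $H'$-tiling.*

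**Proof:** An $H$-tiling is the same as a map $\tau$ from points to the standard basis vectors of $\mathbb Z^H$ whose coordinate $e$ depends only on $x_e$. Take $o=(n,\dots,n)$. For $y\in[n-1]^k$ put
$$f_S(y_S)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\tau(y^T),\qquad\text{so that}\qquad\tau(y^S)=\sum_{T\subseteq S}f_T(y_T).\tag{7}$$
Coordinate $e$ of $f_S$ vanishes unless $S\subseteq e$, and for $S\ne\emptyset$ the coordinates sum to zero. A set with $|S|>r'$ lies in at most one member of $H$, so $f_S=0$ for such sets. If $r'=0$, then $\tau$ is constant and the lemma follows. Assume $r'\ge1$.

For $|S|\le r'$, let $\Sigma_S$ consist of the integer vectors with entries bounded by $2^k$ in absolute value that are supported on the members containing $S$. Allow a pattern if all the sums on the right of (7) are basis vectors. By (7), the $H$-tilings of $[n]^k$ correspond bijectively to the valid worlds over $[n-1]^k$ of this unweighted system of rank $r'$.

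Suppose a safe box had two top sets with more than one element each. Varying these two letters in $\tau(y)$ would give basis vectors $v$, $v+\delta$, $v+\delta'$ and $v+\delta+\delta'$ with $\delta,\delta'\ne0$. Both $\delta$ and $\delta'$ equal $-1$ in the coordinate where $v$ equals $1$. So $v+\delta+\delta'$ has a negative entry, which is impossible.

Hence at most one set $A_K$ has several elements. Those elements give distinct basis vectors that differ only in coordinates $e\supseteq K$. So each of these vectors points to a member containing $K$. The volume is therefore at most $d$, and equality requires $K\in H'$.

Refining the tiling by one fixed direction in $H'$ shows that $T_n(H)\ge d^{\,n^{r'}}$. By Proposition 1(b) and (d), the optimal volume is thus exactly $d\ge2$.

In a perfect frame, the cells with non-singleton sets therefore form an $H'$-tiling of $[n-1]^k$. In any world of this frame, each of its tiles $(K,a)$ is covered by $H$-tiles whose directions contain $K$. Two such directions intersect exactly in $K$, so two cells of different directions inside $(K,a)$ would meet. Only one direction is used in $(K,a)$.

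By Proposition 1(d), the restriction of a uniform $H$-tiling to $[n-1]^k$ is thus a refinement, except with negligible probability. The $H$-tilings are also the valid worlds of the system that marks each cell as a tile or not. By Proposition 1(c) for that system, the restriction is $\simeq$ a uniform $H$-tiling of $[n-1]^k$. So all but a negligible fraction of $H$-tilings are refinements.

It remains to show that few are obtained twice. Fix an $H'$-tiling and refine it uniformly. If the result also refines another $H'$-tiling, then some cell with direction in $H'$, which is not a tile of the first tiling, is cut in a single direction. That cell meets at least $n$ tiles of the first tiling, and they must all have chosen the same direction. This has probability at most $d^{1-n}$, and there are $O(n^{r'})$ cells. Refinement is therefore a bijection outside negligible fractions on both sides. ∎

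**Proposition 4.** *Let $F$ be a self-join-free clause with $\rho<k$ and weight $w>0$. A ground literal of $F$ with variable set $e$ is true with limiting probability*
$$\boxed{\ \frac12+\frac{\pi(e)}{2\,(2^g-1)}\ }\tag{8}$$
*The same limit holds for weights $w=w(n)\ge(\log n)^{C_F}/s$, where $C_F$ depends only on $F$. Moreover, the fraction of all worlds that satisfy every grounding of $F$ is*
$$\simeq\ (1-2^{-g})^{n^\rho}\prod_{j=1}^{\ell}d_j^{\,n^{r_j}}.\tag{9}$$

**Proof:** Consider the unweighted system of rank $\rho$ formed by the atoms of arity $\rho$, in which a pattern is allowed if one of these atoms is true. Let $\sigma$ be a world of this system, and let $X$ be its set of violated points. Its marginal probability in the MLN is proportional to
$$\psi(\sigma)=\mathbb E\prod_{x\in X}e^{-wY_x}.$$
Here the remaining $u$ predicates are drawn uniformly, and $Y_x$ indicates that they are all false at $x$. For valid $\sigma$ we have $\psi(\sigma)=1$, and the remaining predicates are conditionally uniform.

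Finner's inequality [6] says the following. If nonnegative functions $f_x$ depend on independent variables, and each variable affects at most $\Delta\ge1$ of them, then $\mathbb E\prod_xf_x\le\prod_x(\mathbb Ef_x^\Delta)^{1/\Delta}$. Apply it with $\Delta=s/n$, so that $|X|/\Delta=nV(\sigma)$. This gives
$$\psi(\sigma)\le\big(1-2^{-u}(1-e^{-w\Delta})\big)^{nV(\sigma)}\le\exp\big(-2^{-u-1}\min(ws,n)\,V(\sigma)\big).$$
By Proposition 1(a) with $L=\lceil\log^2n\rceil$, the invalid $\sigma$ have total probability $o(1)$ once $C_F$ is large enough. For $w=\infty$, which counts models, their total probability is negligible. It therefore suffices to study a uniform valid $\sigma$.

If $\rho=0$, this is a uniform assignment to $g$ propositions that are not all false, and (8) and (9) follow.

Let $\rho\ge1$. A box is safe exactly when one of its sets omits the all-false letter. It is optimal exactly when this happens in just one direction, that direction lies in $H_0$, and nothing else is omitted. Perfect frames thus correspond to $H_0$-tilings. By Proposition 1(d), the fraction of valid $\sigma$ is $\simeq(1-2^{-g})^{n^\rho}T_n(H_0)$. Since $T_n(H_\ell)=1$, repeated use of Lemma 6 gives (9).

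By Proposition 1(d) again, a uniform valid $\sigma$ is $\simeq$ the following. Draw a uniform $H_0$-tiling. On each tile, draw its $g$ atoms uniformly subject to not all being false. Draw all other atoms uniformly.

By Lemma 6, the direction of the tile through a given point has limiting distribution $\pi$. An atom on a tile is true with probability $2^{g-1}/(2^g-1)$, and any other atom with probability $1/2$. This gives (8). ∎

The table lists some instances, with $xy$ standing for $\{x,y\}$.

| Clause | $H_0,H_1,\dots$ | Limits of the literals |
|---|---|---|
| $Q\vee R(y)$ | $\{\emptyset\}$ | $1,\ 1/2$ |
| $Q\vee P\vee R(y)$ | $\{\emptyset\}$, with $g=2$ | $2/3,\ 2/3,\ 1/2$ |
| $Q(x)\vee R(y)$ | $\{x,y\},\{\emptyset\}$ | $3/4,\ 3/4$ |
| $Q(x,y)\vee R(y,z)\vee S(z,v)$ | $\{xy,yz,zv\},\{y,z\},\{\emptyset\}$ | $5/8,\ 3/4,\ 5/8$ |
| $Q(x,y)\vee R(y,z)\vee S(z,x)$ | $\{xy,yz,zx\},\{x,y,z\},\{\emptyset\}$ | $2/3,\ 2/3,\ 2/3$ |
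| $Q(x,y)\vee R(y,z)\vee S(z,x)\vee T(x,v)$ | $\{xy,yz,zx,xv\},\{x\}$ | $2/3,\ 1/2,\ 2/3,\ 2/3$ |

The fifth row is the university rule. By (9), it has $\simeq3\cdot2^{2n^2+n}$ models.

**Corollary 1.** *The limits (8), taken over all self-join-free clauses with $\rho<k$, form exactly the set*
$$\{1\}\cup\big(\mathbb Q\cap[\tfrac12,\tfrac34]\big).$$
*The limit is $1$ exactly when the literal is the unique one of least arity.*

**Proof:** The value (8) is rational and at least $1/2$. If $g\ge2$, it is at most $2/3$. If $|H_0|\ge2$, then $\pi(e)\le1/d_1\le1/2$, so it is at most $3/4$. In the remaining case there is a unique literal of least arity. Its limit is $1$, and all other limits are $1/2$.

Conversely, let $0\le a\le q$ be integers with $q\ge1$, and take variables $v_1,\dots,v_q$. Let the query atom contain $v_1,\dots,v_a$. For each $i\le a$ add one atom containing $v_i$, and for each $i>a$ add two. Pad every atom with fresh variables to arity $q+1$.

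Then $g=1$, $d_1=2$ and $H_1=\{\{v_1\},\dots,\{v_q\}\}$. The walk passes through a uniform member of $H_1$, so it reaches the query atom with probability $a/(2q)$. The limit is $1/2+a/(4q)$. ∎

## 6 Handling Scaled Weights and Unequal Domains

DA-MLNs aggregate the numbers of connections by taking their maximum, and Mittal et al. [11] leave other choices open. For clauses there is almost no choice.

**Corollary 2.** *Give a clause as in Proposition 4 the weight $w/t_n$, with $w>0$ fixed. If $t_n\le s/(\log n)^{C_F+1}$, the limits are those of (8). If $t_n/s\to\infty$, every limit is $1/2$. In both cases the limits do not depend on $w$.*

**Proof:** The first claim is part of Proposition 4. For the second, a ground atom occurs in at most $s$ groundings. Its log-odds given all other atoms are therefore at most $ws/t_n\to0$ in absolute value. ∎

For example, if the atoms do not all have the same arity, then scaling by the minimum or the geometric mean of the numbers of connections leaves every limit as it was without scaling.

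Finally, Proposition 2 does not require equal domain sizes.

**Corollary 3.** *Suppose the $i$-th class of variables of an SO MLN has a domain of size $q_i(n)$, where $q_i$ is a nonzero polynomial with nonnegative integer coefficients. Then all marginals converge, and $\log Z_n$ is a polynomial in $n$ up to a negligible error.*

**Proof:** Write each domain as a disjoint union of powers $[n]^j$ with $j\ge0$. Split every predicate and formula according to the parts in which its variables lie, and replace a variable ranging over $[n]^j$ by $j$ variables ranging over $[n]$. The result is an equivalent SO MLN, to which Proposition 2 applies. ∎

## 7 Conclusion and Future Work

Every Single Occurrence MLN converges, and a single SO formula loses its weight on all predicates with more than one connection. For a clause, the typical world follows a random decision tree that assigns each grounding to the atoms responsible for satisfying it. The limiting constants come from the branching probabilities of this tree. The value $3/4$ found by Mittal et al. is the largest one below $1$.

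Several questions remain. Our exponent $\epsilon$ decreases with the rank, and we do not know whether the errors are always $e^{-\Omega(n)}$. Corollary 2 leaves a polylogarithmic range of scalings undecided. It would also be useful to extend the analysis to evidence that grows with the domain.

## References

[1] J. Balogh, R. Morris, and W. Samotij. Independent sets in hypergraphs. *J. Amer. Math. Soc.*, 28:669–709, 2015.

[2] P. Beame, G. Van den Broeck, E. Gribkoff, and D. Suciu. Symmetric weighted first-order model counting. In *Proc. of PODS-15*, 2015.

[3] P. Domingos and D. Lowd. *Markov Logic: An Interface Layer for Artificial Intelligence*. Morgan & Claypool, 2009.

[4] J. Engbers and D. Galvin. H-colouring bipartite graphs. *J. Combin. Theory Ser. B*, 102:726–742, 2012.

[5] P. Erdős, D. Kleitman, and B. Rothschild. Asymptotic enumeration of $K_n$-free graphs. In *Colloquio Internazionale sulle Teorie Combinatorie*, vol. II, pages 19–27, 1976.

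[6] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20:1893–1901, 1992.

[7] M. Jaeger and O. Schulte. Inference, learning, and population size: Projectivity for SRL models. arXiv:1807.00564, 2018.

[8] D. Kleitman and K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 41:167–172, 1982.

[9] V. Koponen. Domain size asymptotics for Markov logic networks. *Artificial Intelligence*, 362:104648, 2027. arXiv:2509.04192.

[10] N. Linial and R. Meshulam. Homological connectivity of random 2-complexes. *Combinatorica*, 26:475–487, 2006.

[11] H. Mittal, A. Bhardwaj, V. Gogate, and P. Singla. Domain-size aware Markov logic networks. In *Proc. of AISTATS-19*, 2019.

[12] H. Mittal, P. Goyal, V. Gogate, and P. Singla. New rules for domain independent lifted MAP inference. In *Proc. of NIPS-14*, pages 649–657, 2014.

[13] D. Poole, D. Buchman, S. M. Kazemi, K. Kersting, and S. Natarajan. Population size extrapolation in relational probabilistic modelling. In *Proc. of SUM-14*, pages 292–305, 2014.

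[14] D. Saxton and A. Thomason. Hypergraph containers. *Invent. Math.*, 201:925–992, 2015.

[15] V. Sharma, N. A. Sheikh, H. Mittal, V. Gogate, and P. Singla. Lifted marginal MAP inference. In *Proc. of UAI-18*, 2018.

[16] Y. Tarannikov. On the number of partitions of the hypercube $\mathbf Z_q^n$ into large subcubes. arXiv:2411.04479, 2024.

[17] Y. Tousinejad and V. Koponen. Random coloured digraphs defined by a Markov logic network. arXiv:2606.23715, 2026.

[18] Y. Tousinejad and V. Koponen. Exponential random graph models with soft clique constraints. arXiv:2608.30869, 2026.

[19] F. Weitkämper. Scaling the weight parameters in Markov logic networks and relational logistic regression models. arXiv:2103.15140, 2021.
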